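# The Exact Price of Adaptivity in Linear and Kernel Regression via Damped Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies confidence intervals in linear and kernel regression with adaptively chosen covariates. The standard interval is centered at the ridge estimate and extends about $\sqrt\gamma$ standard errors to each side, where $\gamma$ is the log-determinant of the regularized Gram matrix. We show that, for $n$ observations and a parameter of norm at most $B$, the minimax number of standard errors is
$$\sqrt{B^2+n\tanh\big(\gamma/(4n)\big)}$$
up to an additive constant depending only on the confidence level. When $B^2\ll\gamma\ll n$, this is half the standard width, and no interval centered at the ridge estimate attains it.

The upper bound comes from recursive least squares with a damped step and holds for all directions and times simultaneously. The lower bound holds in dimension three, for one fixed coordinate, against every estimator, even one that knows how the data were collected. For bounded covariates in $\mathbb R^d$ collected in $m\ge3$ batches, we also show that the optimal squared width has order $\min\{md,\ d\log(2+n/d^2),\ \sqrt n\}$.

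## 1 Introduction

Linear bandits, Bayesian optimization and reinforcement learning with linear features all fit regression models to covariates that depend on earlier responses. Most guarantees in these areas rest on the self-normalized bound of Abbasi-Yadkori et al. (2011). Let $V_n$ be the regularized Gram matrix and $\gamma_n=\log\det V_n$. With probability $1-\delta$, the ridge estimate $\widehat\theta_n$ satisfies
$$|\langle v,\widehat\theta_n-\theta\rangle|\le\Big(\|\theta\|+\sqrt{\gamma_n+2\log(1/\delta)}\Big)\|v\|_{V_n^{-1}}\qquad\text{for all }v. \tag{1}$$

For a fixed design and a single vector $v$, the term $\gamma_n$ is unnecessary. Vakili et al. (2021) posed the open problem of finding tight intervals when the design is adaptive. Two later results show that this term cannot be removed in general. Lattimore (2023) proved this in continuous time. Khamaru et al. (2021) proved a lower bound of order $d\log n$ on the normalized squared error of one coordinate when $n\gtrsim d^3$.

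These results suggest that (1) is the final answer. To our knowledge, however, the optimal width has not been determined, and it is not known whether least squares attains it. We therefore ask:

> *How narrow can a confidence interval be under an adaptive design, and which estimator should it be centered at?*

We determine the width up to an additive constant and find that least squares is the wrong center.

### 1.1 Main Novelties and Contributions

**1. A confidence ellipsoid with half the radius.** We multiply each step of recursive least squares by an explicit factor between $1/2$ and $1$. For every adaptive design, the squared error then obeys the usual tail bound for a chi-squared variable with
$$\Psi=n\tanh\big(\gamma/(4n)\big)\le\gamma/4$$
degrees of freedom, shifted by $B^2$ (Theorem 1). The algorithm costs the same as recursive least squares and works in any Hilbert space.

**2. A matching lower bound for every estimator.** We construct a design and two priors that disagree about one coordinate but generate exactly the same distribution of data. The resulting bound matches Theorem 1 up to an additive constant for all $n$, $\gamma$ and $B\ge1$ (Theorem 2). Thus knowing the design and the target direction in advance gives essentially no worst-case advantage. We also prove that the ridge estimate loses a factor of two (Proposition 3).

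**3. The optimal order for every sample size and three or more batches.** For covariates and parameters in the unit ball of $\mathbb R^d$, the optimal squared width has order $\min\{md,d\log(2+n/d^2),\sqrt n\}$ (Theorem 3). No condition such as $n\gtrsim d^3$ is needed. When $n\ge d^2$, three batches already cost a factor $\sqrt d$ in width.

### 1.2 Technical Overview of Damping

Suppose that each observation has small leverage $g$, so that $\gamma$ is about the sum of the leverages. Run recursive least squares with its step multiplied by $c$, and let $\xi$ be the current prediction error at the new covariate. To first order, the expected increase of the squared error in the $V_t$-norm is
$$(1-2c)\xi^2+c^2g.$$

Least squares takes $c=1$, which gives $-\xi^2+g$. Under a fixed design, the negative term keeps the error from accumulating. An adaptive design can hold $\xi$ at zero, and then the error grows to $\gamma$. The smallest step for which the first term is never positive is $c=1/2$. It accumulates only $\gamma/4$, whatever the design does.

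For the lower bound, the parameter is $(s\varepsilon,\mu,s\mu)$, with an unknown sign $s$ and a Gaussian vector $\mu$. The design measures the last two blocks alternately, at increasing precision. The two signs would predict different responses, so the design uses the first coordinate of each covariate to cancel the difference. The data then say nothing about $s$, while the nominal standard error of the first coordinate keeps shrinking. Its rate of shrinkage matches the upper bound.

### 1.3 Related Work

**Self-normalized Bounds.** Inequality (1) builds on the method of mixtures (de la Peña et al., 2004). Abbasi-Yadkori (2012) and Chowdhury and Gopalan (2017) give kernel versions, and Flynn et al. (2023) sharpen it using other martingale mixtures. Our proof uses two standard tools from this literature, Gaussian linearization and Ville's inequality.

**Recursive Estimators.** Our update has the form of an online Newton step (Hazan et al., 2007). Zhang et al. (2016) and Jun et al. (2017) used such updates to build computationally cheap confidence sets for generalized linear bandits. The critical role of the gain $1/2$ is classical in stochastic approximation (Chung, 1954). We are not aware of earlier work showing that damping improves the leading term of (1).

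**Lower Bounds for Adaptive Designs.** The closest results are those of Lattimore (2023) and Khamaru et al. (2021); see also Proposition 2.2 of Lin et al. (2023). The idea of feeding past noise back into the covariates comes from these works and from Lai and Wei (1982). Our construction adds exact indistinguishability in discrete time, which yields both the sharp width and the dependence on batches.

**Inference under Additional Structure.** Narrower intervals are available when few coordinates are adaptive (Lin et al., 2023), or asymptotically when assignment probabilities are known and well behaved (Hadad et al., 2021). We make neither assumption.

## 2 Preliminaries

**Notations.** Let $\mathcal H$ be a separable Hilbert space of dimension at least three. For a positive operator $V$, write $\|u\|_V^2=\langle u,Vu\rangle$. We set $L=\log(1/\delta)$. The letter $C$ denotes an absolute constant that may change between occurrences.

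**Adaptive Regression.** At time $t$, a covariate $x_t\in\mathcal H$ is chosen and we observe
$$y_t=\langle x_t,\theta\rangle+\eta_t,\qquad\|\theta\|\le B.$$
Kernel regression is the case where $x_t$ is the feature vector of the queried point.

**Assumption 1.** For some filtration $(\mathcal F_t)$, the covariate $x_t$ is $\mathcal F_{t-1}$-measurable, the noise $\eta_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{u\eta_t}\mid\mathcal F_{t-1}]\le e^{u^2/2}$ for all $u\in\mathbb R$.

Define
$$V_t=I+\sum_{j\le t}x_jx_j^\top,\qquad g_t=\log\big(1+\|x_t\|_{V_{t-1}^{-1}}^2\big),\qquad\gamma_t=\sum_{j\le t}g_j=\log\det V_t.$$
A noise level $\sigma$ and regularizer $\lambda$ reduce to this case by replacing $(x,y,\theta)$ with $(x/\sqrt\lambda,\ y/\sigma,\ \sqrt\lambda\theta/\sigma)$.

**Designs.** A design is a rule that selects each covariate from earlier observations and independent randomness. It has no other access to $\theta$. We consider two classes.

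- $\mathfrak D(n,\gamma)$ contains the designs with $n$ observations that always satisfy $\gamma_n\le\gamma$, where $\gamma>0$.
- $\mathfrak B(n,d,m)$ contains the designs in $\mathbb R^d$ with $n$ observations, $\|x_t\|\le1$, and at most $m$ batches. All covariates in a batch are chosen before any response in that batch is seen.

**Definition 1 (Minimax Width).** Fix a design and a vector $v$. A number $\beta$ is *achievable* if some estimator $\widehat f$ satisfies, under standard Gaussian noise,
$$\inf_{\|\theta\|\le B}\mathbb P_\theta\Big(|\widehat f-\langle v,\theta\rangle|\le\beta\|v\|_{V_n^{-1}}\Big)\ge1-\delta.$$
For a class $\mathfrak C$ of designs, $\mathcal W(\mathfrak C,B,\delta)$ is the supremum, over designs in $\mathfrak C$ and vectors $v$, of the infimum of the achievable $\beta$.

The estimator may be randomized and may depend on the design, $v$, $B$ and $\delta$. By Cauchy–Schwarz, a confidence ellipsoid of $V_n$-radius $\beta$ makes $\beta$ achievable for every $v$.

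## 3 An Improved Algorithm for Adaptive Regression

> **Algorithm 1: Damped Recursive Least Squares (DRLS)**
>
> Input: damping parameter $r\in[0,1)$.
>
> Initialization: $\widetilde\theta_0=0$ and $V_0=I$.
>
> For $t=1,2,\dots$:
> 1. Observe $(x_t,y_t)$, and compute $g_t$ and $V_t$.
> 2. Set $c_t=1/(1+re^{-g_t/2})$.
> 3. Set $\widetilde\theta_t=\widetilde\theta_{t-1}+c_tV_t^{-1}x_t\big(y_t-\langle x_t,\widetilde\theta_{t-1}\rangle\big)$.

At $r=0$, this is ridge regression. For $r$ near one, an observation with small leverage receives about half a step, and one with large leverage receives almost a full step.

### 3.1 Computational Efficiency

In $\mathbb R^d$, a step takes $O(d^2)$ operations by the Sherman–Morrison formula. For kernel regression with query point $q_t$, the update is
$$f_t=f_{t-1}+c_t\big(y_t-f_{t-1}(q_t)\big)k_t(\cdot,q_t),$$
where $k_t$ is the usual Gaussian-process posterior covariance after $t$ observations.

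### 3.2 Confidence Guarantees for DRLS

We begin with a bound in terms of the observed covariates. Define
$$\psi_r(g)=\int_0^g\frac{du}{1+r^2+2r\cosh(u/2)}.$$

**Proposition 1.** Under Assumption 1, with probability at least $1-\delta$, for all $t\ge0$,
$$\|\widetilde\theta_t-\theta\|_{V_t}^2\ \le\ \|\theta\|^2+\sum_{j\le t}\psi_r(g_j)+\frac{2L}{1-r^2}\ \le\ \|\theta\|^2+\frac{\gamma_t}{(1+r)^2}+\frac{2L}{1-r^2}.$$

Taking $r=0$ recovers (1). As $r$ approaches one, the coefficient of $\gamma_t$ falls to $1/4$. Tuning $r$ gives the following theorem.

**Theorem 1.** Suppose Assumption 1 holds and $\gamma_n\le\gamma$ almost surely. Set $\Psi=n\tanh(\gamma/(4n))$ and $r=(1+2\sqrt{L/\Psi})^{-1/2}$. With probability at least $1-\delta$, for all $t\le n$,
$$\|\widetilde\theta_t-\theta\|_{V_t}^2\le B^2+\Psi+2\sqrt{\Psi L}+2L.$$
In particular, $\mathcal W(\mathfrak D(n,\gamma),B,\delta)\le\sqrt{B^2+\Psi}+\sqrt{2L}$.

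The standard regret bound for optimistic linear and kernel bandits is proportional to the confidence radius. Centering the confidence sets at DRLS therefore asymptotically halves that bound when $\gamma\gg B^2+L$.

## 4 Lower Bounds and Analyses for Adaptive Designs

We now describe the *mirrored design*. Fix integers $k\ge1$ and $m\ge3$, and reals $\rho>1$ and $B\ge1$. Set
$$\varepsilon=\sqrt{B^2-1/2},\qquad p_t=100k\rho^t,\qquad a_t=\sqrt{p_t-p_{t-1}}.$$
The parameter lies in $\mathbb R\times\mathbb R^k\times\mathbb R^k$. The target is its first coordinate, with unit vector $e_0$. For $s\in\{-1,1\}$, let $\Pi_s$ be the law of
$$\theta=(s\varepsilon,\mu,s\mu),\qquad\mu\sim N(0,I_k/p_0).$$

Batch $t\le m$ has $k$ observations, which we collect in $y_t\in\mathbb R^k$. Define recursively
$$z_t=a_t\sum_{\substack{j<t\\ t-j\text{ odd}}}\frac{a_j}{p_j}\nu_j,\qquad\nu_t=y_t-a_t\sum_{\substack{j<t\\ t-j\text{ even}}}\frac{a_j}{p_j}\nu_j. \tag{2}$$
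The vector $z_t$ depends only on earlier batches. With $e_1,\dots,e_k$ the standard basis of $\mathbb R^k$, the $i$-th covariate of batch $t$ is
$$x_{t,i}=\begin{cases}(-z_{t,i}/\varepsilon,\ a_te_i,\ 0),&t\text{ odd},\\ (-z_{t,i}/\varepsilon,\ 0,\ a_te_i),&t\text{ even}.\end{cases}$$

**Proposition 2.** Under standard Gaussian noise, the data of the mirrored design have the same law $\mathbb P$ under $\Pi_1$ and $\Pi_{-1}$. Let $V$ be the final regularized Gram matrix and $\tau=(\rho-1)/(\rho+1)$. There are a statistic $R$ and an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge0.98$ such that:

1. $\varepsilon^2/\|e_0\|_{V^{-1}}^2\ge\varepsilon^2+R$.
2. $R$ is distributed as a weighted sum of $k(m-2)$ independent $\chi_1^2$ variables. The weights lie in $[\tau^2,1]$, and their sum lies in $[km\tau-2k,\ km\tau]$.
3. On $\mathcal E$, we have $\|x_{t,i}\|^2\le2a_t^2$ for all $t,i$, and
$$\log\det V\le2k\log p_m+\log(1+2k+2R).$$

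Since the data do not reveal $s$, a valid interval must often contain both $\varepsilon$ and $-\varepsilon$. Part 1 then forces $\beta^2\ge\varepsilon^2+R$.

### 4.1 The Minimax Width

**Theorem 2.** For all $n\ge1$, $\gamma>0$, $B\ge1$ and $\delta\le1/4$, with $\Psi=n\tanh(\gamma/(4n))$,
$$\sqrt{B^2+\Psi}-C\ \le\ \mathcal W(\mathfrak D(n,\gamma),B,\delta)\ \le\ \sqrt{B^2+\Psi}+\sqrt{2L}.$$
The lower bound uses a deterministic design in $\mathbb R^3$ and a fixed coordinate.

The improvement over (1) cannot be obtained by a better analysis of ridge regression.

**Proposition 3.** Let $B\ge1$ and $\delta\le1/4$. For every $n$ and $\gamma$, there is a design in $\mathfrak D(n,\gamma)$ on which every $\beta$ achieved by the ridge estimate of the first coordinate satisfies
$$\beta\ge\sqrt{n(1-e^{-\gamma/n})}-C.$$

Together with (1), these two results give the following comparison.

**Corollary 1.** Fix $\delta\le1/4$, and suppose $1\le B^2=o(\gamma)$ and $\gamma=o(n)$. The minimax width is $(1/2+o(1))\sqrt\gamma$. The best worst-case width of an interval centered at the ridge estimate is $(1+o(1))\sqrt\gamma$.

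### 4.2 Bounded Covariates and Batches

**Theorem 3.** Fix $\delta\le1/4$. For all $n\ge1$ and $d,m\ge3$,
$$\mathcal W(\mathfrak B(n,d,m),1,\delta)^2=\Theta\Big(\min\big\{md,\ d\log(2+n/d^2),\ \sqrt n\big\}\Big),$$
with constants depending only on $\delta$. For fully sequential designs, as $n/d^2\to\infty$,
$$(1-o(1))\frac{\lfloor(d-1)/2\rfloor}{2}\log\frac n{d^2}\ \le\ \mathcal W(\mathfrak B(n,d,n),1,\delta)^2\ \le\ (1+o(1))\frac d4\log\frac n{d^2}.$$

If also $d\to\infty$, the two sides agree, and the optimal squared width is asymptotic to $\frac d4\log(n/d^2)$.

## 5 Conclusion

We determined the minimax width of confidence intervals in adaptive regression up to an additive constant. It is attained by damping recursive least squares, and in the usual regime it is half the width that ridge regression requires.

Several questions remain. Our lower bound treats the confidence level as fixed, so the exact width when $\log(1/\delta)$ is comparable to $\gamma$ is open. Theorem 3 does not cover two batches, and it leaves a gap in the leading constant for fixed $d$. Finally, our lower bounds are worst-case over designs, and particular kernels or bandit algorithms may allow narrower intervals.

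## Appendix A: Technical Lemmas

**Lemma 1.** Suppose $\mathbb Ee^{u\eta}\le e^{u^2/2}$ for all $u$. Then, for $u\in\mathbb R$ and $q\in[0,1)$,
$$\mathbb E\exp(u\eta+q\eta^2/2)\le(1-q)^{-1/2}\exp\frac{u^2}{2(1-q)}.$$

*Proof.* Let $G$ be an independent standard Gaussian. The left side equals $\mathbb E\exp((u+\sqrt qG)\eta)$, which is at most $\mathbb E\exp((u+\sqrt qG)^2/2)$. This Gaussian integral equals the right side. ∎

**Lemma 2.** Let $\rho>1$, and let $Z_j=\rho Z_{j-1}+G_j$ for $j=1,\dots,N$. Here $Z_0$ is arbitrary and the $G_j$ are independent standard Gaussians. Then
$$\min_b\sum_{j=0}^N(Z_j-b\rho^j)^2$$
is a function of $G=(G_1,\dots,G_N)$ alone. It is distributed as a weighted sum of $N$ independent $\chi_1^2$ variables, with weights $\kappa_j\in[(\rho+1)^{-2},(\rho-1)^{-2}]$ satisfying
$$\frac{N+1}{\rho^2-1}-\frac1{(\rho-1)^2}\le\sum_{j=1}^N\kappa_j\le\frac{N+1}{\rho^2-1}.$$

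*Proof.* The case $N=0$ is immediate. Otherwise, write the recursion as $DZ=G$, where $D$ is the $N\times(N+1)$ bidiagonal matrix with entries $-\rho$ and $1$. Its kernel is spanned by $(\rho^j)_j$. The minimum is thus the squared norm of the projection of $Z$ onto the row space of $D$, which is $G^\top(DD^\top)^{-1}G$.

The matrix $DD^\top$ is tridiagonal, with $1+\rho^2$ on the diagonal and $-\rho$ beside it. Its inverse has eigenvalues
$$\kappa_j=f\Big(\frac{j\pi}{N+1}\Big),\qquad f(\omega)=\frac1{1+\rho^2-2\rho\cos\omega}.$$
On $[0,\pi]$, the function $f$ decreases from $(\rho-1)^{-2}$ to $(\rho+1)^{-2}$ and has average $1/(\rho^2-1)$. Comparing its integral with the left and right Riemann sums gives the two bounds. ∎

## Appendix B: Proofs in Section 3

**Proof of Proposition 1.** Let $Q_t=\|\widetilde\theta_t-\theta\|_{V_t}^2$ and $\alpha=1-r^2$. Fix $t$ and write
$$h=e^{-g_t/2},\qquad c=\frac1{1+rh},\qquad\xi=\langle x_t,\widetilde\theta_{t-1}-\theta\rangle,\qquad\ell=\|x_t\|_{V_t^{-1}}^2.$$
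All four quantities are $\mathcal F_{t-1}$-measurable. The Sherman–Morrison formula gives $\ell=1-h^2$.

The update adds $cV_t^{-1}x_t(\eta_t-\xi)$ to the error. Hence
$$\begin{aligned}Q_t-Q_{t-1}&=\xi^2+2c\xi(\eta_t-\xi)+c^2\ell(\eta_t-\xi)^2\\&=(1-2c+c^2\ell)\xi^2+2c(1-c\ell)\xi\eta_t+c^2\ell\eta_t^2.\end{aligned}$$
Our choice of $c$ gives three identities:
$$1-2c+c^2\ell=-\alpha c^2h^2,\qquad1-c\ell=ch(r+h),\qquad1-\alpha c^2\ell=c^2(r+h)^2.$$
Therefore
$$\frac\alpha2(Q_t-Q_{t-1})=-\frac{\alpha^2c^2h^2\xi^2}2+u\eta_t+\frac q2\eta_t^2,$$
where $u=\alpha c^2h(r+h)\xi$ and $q=\alpha c^2\ell\in[0,1)$.

By the third identity, $u^2/(1-q)=\alpha^2c^2h^2\xi^2$. When we apply Lemma 1 conditionally, the terms in $\xi$ cancel, leaving
$$\mathbb E\big[e^{\alpha(Q_t-Q_{t-1})/2}\mid\mathcal F_{t-1}\big]\le(1-q)^{-1/2}=\frac{1+rh}{r+h}. \tag{3}$$

The function
$$g\mapsto\frac2\alpha\log\frac{1+re^{-g/2}}{r+e^{-g/2}}$$
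vanishes at zero and has derivative $1/(1+r^2+2r\cosh(g/2))$, so it equals $\psi_r$. By (3),
$$\exp\Big(\frac\alpha2\Big(Q_t-\|\theta\|^2-\sum_{j\le t}\psi_r(g_j)\Big)\Big)$$
is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. This proves the first bound. The second follows from $\cosh\ge1$. ∎

**Proof of Theorem 1.** Since $1+r^2\ge2r$,
$$\psi_r(g)\le\int_0^g\frac{du}{2r(1+\cosh(u/2))}=\frac{\tanh(g/4)}r.$$
The function $\tanh$ is increasing and concave on $[0,\infty)$, so $\sum_{j\le n}\psi_r(g_j)\le\Psi/r$.

Put $\omega=2\sqrt{L/\Psi}$, so that $r^{-2}=1+\omega$. Then
$$\frac\Psi r+\frac{2L}{1-r^2}\le\Psi\Big(1+\frac\omega2\Big)+2L\Big(1+\frac1\omega\Big)=\Psi+2\sqrt{\Psi L}+2L.$$
Proposition 1 gives the first claim. The resulting squared radius is at most $(\sqrt{B^2+\Psi}+\sqrt{2L})^2$, which gives the second. ∎

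## Appendix C: Proofs in Section 4

### C.1 The Mirrored Design

**Proof of Proposition 2.** *Equality of laws.* Under $\Pi_s$,
$$y_t=-sz_t+a_ts^{t-1}\mu+\eta_t.$$
We show by induction that the posterior of $\mu$ after batch $t$ is $N(M_t,I_k/p_t)$, where
$$M_t=\sum_{j\le t}s^{j-1}\frac{a_j}{p_j}\nu_j.$$
This holds at $t=0$. Suppose it holds at $t-1$. Given the past, $y_t$ is then Gaussian with covariance $(1+a_t^2/p_{t-1})I_k=\rho I_k$ and mean
$$-sz_t+a_t\sum_{j<t}s^{t-j}\frac{a_j}{p_j}\nu_j=a_t\sum_{\substack{j<t\\t-j\text{ even}}}\frac{a_j}{p_j}\nu_j.$$
Thus $\nu_t$ is $y_t$ minus its conditional mean. Gaussian conditioning gives posterior precision $p_{t-1}+a_t^2=p_t$ and posterior mean $M_{t-1}+s^{t-1}a_t\nu_t/p_t=M_t$. This completes the induction.

It follows that $\nu_1,\dots,\nu_m$ are independent $N(0,\rho I_k)$ vectors under either prior. By (2), the data are a function of these vectors that does not involve $s$. The two laws are therefore equal.

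*Part 1.* For $b,b'\in\mathbb R^k$, set
$$J(b,b')=\sum_{t\text{ odd}}\|z_t-a_tb\|^2+\sum_{t\text{ even}}\|z_t-a_tb'\|^2.$$
Define $R=\min J$ and $\overline R=\min\{J(b,b')+\|b\|^2+\|b'\|^2\}$. Then
$$\frac{\varepsilon^2}{\|e_0\|_{V^{-1}}^2}=\min_{b,b'}\|(\varepsilon,b,b')\|_V^2=\varepsilon^2+\overline R\ge\varepsilon^2+R. \tag{4}$$

*Part 2.* For $t\ge3$, we have $a_t=\rho a_{t-2}$ and $a_ta_{t-1}/p_{t-1}=(\rho-1)/\sqrt\rho$. Hence (2) gives
$$z_t=\rho z_{t-2}+(\rho-1)\nu_{t-1}/\sqrt\rho.$$
The minimization defining $R$ separates over the $k$ coordinates and the two parities. Each of the $2k$ pieces is $(\rho-1)^2$ times a minimum of the form in Lemma 2.

The pieces are driven by disjoint sets of independent standard Gaussians, and their lengths $N+1$ sum to $km$. Since $(\rho-1)^2/(\rho^2-1)=\tau$, Lemma 2 gives part 2.

*Part 3.* Let $\mathcal E$ be the event that $|z_{t,i}|\le\varepsilon a_t$ for all $t,i$. For each $i$, the ratios $z_{t,i}/a_t$ are partial sums of $a_j\nu_{j,i}/p_j$, taken over odd $j$ or over even $j$. The total variance of these two series is
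$$\sum_{j\le m}\frac{\rho a_j^2}{p_j^2}=\sum_{j\le m}\Big(\frac1{p_{j-1}}-\frac1{p_j}\Big)\le\frac1{p_0}.$$
Kolmogorov's maximal inequality and a union bound give $\mathbb P(\mathcal E^c)\le k/(p_0\varepsilon^2)\le0.02$.

On $\mathcal E$, the bound $\|x_{t,i}\|^2\le2a_t^2$ is immediate. Each coordinate of the minimizer of $J$ is a weighted average of ratios $z_{t,i}/a_t$, so $\overline R\le R+2k\varepsilon^2$.

The block of $V$ on the last $2k$ coordinates is diagonal, with entries at most $1+p_m-p_0\le p_m$. By (4), its Schur complement is $1+\overline R/\varepsilon^2$, which is at most $1+2k+2R$ on $\mathcal E$. Multiplying these bounds proves the claim about $\det V$. ∎

To place the mirrored design in a given class, we use three modifications.

- **Splitting** replaces a covariate $x$ by $N$ copies of $x/\sqrt N$ in the same batch. The sum of their responses, divided by $\sqrt N$, serves as the response to $x$.
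- **Halting** uses zero covariates from the first batch that would violate a constraint of the class.
- **Padding** appends zero covariates to reach $n$ observations.

**Lemma 3.** Modify the mirrored design by splitting, halting and padding. Suppose that, with $\mathbb P$-probability at least $0.6$, no halting occurs and $R\ge R_0$. For $\delta\le1/4$, every $\beta$ achievable for $e_0$ then satisfies $\beta^2\ge\varepsilon^2+R_0$.

*Proof.* The modified data can be simulated from the original data and independent noise, without knowing $\theta$. A zero covariate gives pure noise. The $N$ responses to a split covariate can be generated as $y/\sqrt N+G_j-\overline G$, where the $G_j$ are independent standard Gaussians with average $\overline G$. Hence the modified data also have the same law under both priors. If no halting occurs, $V$ is unchanged.

Under either prior, Markov's inequality gives
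$$\Pr(\|\theta\|>B)=\Pr(\|\mu\|^2>1/4)\le4k/p_0=0.04.$$
If $\widehat f$ achieves $\beta$, its interval therefore contains $s\varepsilon$ with probability at least $0.75\cdot0.96=0.72$, for each $s$. These probabilities refer to the same law, so the interval contains both $\varepsilon$ and $-\varepsilon$ with probability at least $0.44$.

This event intersects the event in the hypothesis. On the intersection, $\beta\|e_0\|_{V^{-1}}\ge\varepsilon$, and (4) gives the result. ∎

We also use a trivial bound. If all covariates are zero, the data do not depend on $\theta$. Considering $\theta=\pm Be_0$ gives
$$\mathcal W\ge B \tag{5}$$
for both classes of designs whenever $\delta\le1/4$.

### C.2 The Minimax Width

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, set
$$\Delta=2\log100+\log(3+2\Psi+6\sqrt\Psi).$$
We prove
$$\mathcal W^2\ge B^2+\Psi-3\sqrt\Psi-\Delta/4-5/2. \tag{6}$$
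Since $\Psi\le\min\{n,\gamma/4\}$, this follows from (5) if $n\le2$ or $\gamma\le\Delta$.

Otherwise, use the mirrored design with
$$k=1,\qquad m=n,\qquad\rho=\exp\frac{\gamma-\Delta}{2n},$$
halted if the log-determinant would exceed $\gamma$. This design belongs to $\mathfrak D(n,\gamma)$. As $\tanh$ is increasing and 1-Lipschitz,
$$n\tau=n\tanh\frac{\gamma-\Delta}{4n}\in[\Psi-\Delta/4,\ \Psi].$$

By Proposition 2, $\mathbb ER\in[n\tau-2,n\tau]$ and $\operatorname{Var}R\le2\Psi$. Chebyshev's inequality shows that, with probability at least $7/9-0.02>0.6$, the event $\mathcal E$ holds and
$$\Psi-\Delta/4-2-3\sqrt\Psi\le R\le\Psi+3\sqrt\Psi.$$
On this event,
$$\log\det V\le2n\log\rho+2\log100+\log(3+2R)\le\gamma.$$
The log-determinant increases with time, so no halting occurs. Lemma 3 now proves (6).

Finally, put $Q=B^2+\Psi\ge1$. Inequality (6) gives $\mathcal W^2\ge Q-C\sqrt Q$, and hence $\mathcal W\ge\sqrt Q-C$. ∎

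### C.3 The Ridge Estimate

**Proof of Proposition 3.** Put $\Phi=n(1-e^{-\gamma/n})$ and $\Delta=\log(11+10\Phi)$. We may assume that $\Phi$ exceeds a large absolute constant. In particular, $\gamma\ge\Phi>\Delta$.

*The design.* For this proof only, define
$$\rho=\exp\frac{\gamma-\Delta}{2n},\qquad p_t=\rho^{2t},\qquad a_t=\sqrt{p_t-p_{t-1}},\qquad b_t=\frac1{p_t}\sum_{j\le t}a_jy_j.$$
Use covariates $x_t=(z_t,a_t)$, where $z_t=a_tb_{t-1}$. Halt if the log-determinant would exceed $\gamma$. We analyze the unhalted design at $\theta=(1,0)$.

Here $y_t=z_t+\eta_t$, so
$$b_t=b_{t-1}+a_t\eta_t/p_t,\qquad z_{t+1}=\rho z_t+(\rho-\rho^{-1})\eta_t.$$

*The standard error.* Let $M=(I_n+aa^\top)^{-1}$, and set
$$R=\min_b\|z-ba\|^2,\qquad\overline R=\min_b\{\|z-ba\|^2+b^2\}=z^\top Mz.$$
By Lemma 2, $R$ is a weighted sum of independent $\chi_1^2$ variables with weights at most $4$. Its mean lies between $n(1-\rho^{-2})-4$ and $n(1-\rho^{-2})$. Consequently,
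$$\Phi-\Delta-4\le\mathbb ER\le\Phi,\qquad\operatorname{Var}R\le8\Phi.$$
The minimizer defining $R$ is a deterministic weighted average of the $b_t$. Since $\mathbb Eb_t^2=\sum_{j\le t}a_j^2/p_j^2\le1$, we have $\mathbb E\overline R\le\Phi+1$.

Eliminating the second coordinate from the ridge equations gives
$$\widehat\theta_1=\frac{z^\top My}{1+\overline R},\qquad\|e_1\|_{V_n^{-1}}^2=\frac1{1+\overline R},\qquad\gamma_n=2n\log\rho+\log(1+\overline R).$$

*The estimate.* For $f\in\mathbb R^n$, define
$$(Tf)_t=f_t-\frac{a_t}{p_{t-1}}\sum_{j<t}a_jf_j.$$
If $f\sim N(0,I_n+aa^\top)$, these are its successive prediction errors. They are independent, with variance $1+a_t^2/p_{t-1}=\rho^2$. Thus $M=\rho^{-2}T^\top T$.

For our data, $Ty=\eta$, and $(Tz)_t$ is $\mathcal F_{t-1}$-measurable. Orthogonality of martingale increments gives
$$\mathbb E(z^\top My)^2=\rho^{-4}\,\mathbb E\|Tz\|^2=\rho^{-2}\,\mathbb E\overline R\le\Phi+1.$$

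*Conclusion.* By Markov's and Chebyshev's inequalities, with probability at least $0.7$,
$$\Phi-\Delta-4-\sqrt{80\Phi}\le\overline R\le10(\Phi+1),\qquad|z^\top My|\le\sqrt{10(\Phi+1)}.$$
On this event, $\gamma_n\le\gamma$, so no halting occurs. Moreover,
$$\frac{|\widehat\theta_1-1|}{\|e_1\|_{V_n^{-1}}}\ge\sqrt{1+\overline R}-\frac{|z^\top My|}{\sqrt{1+\overline R}}\ge\sqrt\Phi-C.$$
Since $0.7>\delta$, the proposition follows. ∎

### C.4 Bounded Covariates and Batches

**Proof of Theorem 3.** *Upper bounds in terms of $n$ and $d$.* For $\lambda\ge1$, apply Theorem 1 to the covariates $x_t/\sqrt\lambda$ and the parameter $\sqrt\lambda\theta$. By the AM–GM inequality, their log-determinant is at most $d\log(1+n/(\lambda d))$.

After undoing the scaling, we have an ellipsoid in the norm of $\lambda I+\sum_tx_tx_t^\top$, which dominates $V_n$. Hence
$$\mathcal W\le\sqrt{\lambda+\frac d4\log\Big(1+\frac n{\lambda d}\Big)}+\sqrt{2L}.$$
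Taking $\lambda=\sqrt n$ gives $\mathcal W^2=O(\sqrt n)$. Taking $\lambda=d$ gives $\mathcal W^2=O(d\log(2+n/d^2))$, as well as the asymptotic upper bound.

*Upper bound in terms of $m$.* Let $X_j$ and $\eta^{(j)}$ be the design matrix and noise vector of batch $j$. Let $P_j$ project onto the column space of $X_j$. For every $u$,
$$\Big\langle u,\sum_tx_t\eta_t\Big\rangle=\sum_j\langle X_ju,P_j\eta^{(j)}\rangle\le\|u\|_{V_n}\Big(\sum_j\|P_j\eta^{(j)}\|^2\Big)^{1/2}.$$
Each $P_j$ has rank at most $d$ and is fixed before its batch. The last sum therefore has expectation at most $md$. The ridge error is $V_n^{-1}(\sum_tx_t\eta_t-\theta)$, so Markov's inequality gives $\mathcal W\le1+\sqrt{md/\delta}$.

*Lower bound on the order.* Use the mirrored design with $B=1$, $2k+1\le d$, and $m'$ batches, where $3\le m'\le m$. Split each covariate of batch $t$ into $\lceil2a_t^2\rceil$ copies. Halt if a copy would have norm above one.

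No halting occurs on $\mathcal E$. The number of observations before padding is at most
$$k(200k\rho^{m'}+m'). \tag{7}$$

Take $\rho=3$. Then (7) is at most $300k^23^{m'}$, and $R$ stochastically dominates $\chi_N^2/4$ with $N=k(m'-2)$. The Chernoff bound gives
$$\Pr(\chi_N^2\le N/20)\le(e/20)^{N/2}<0.37.$$
Thus Lemma 3 yields
$$\mathcal W^2\ge\frac{k(m'-2)}{80}\ge\frac{km'}{240}\qquad\text{whenever }300k^23^{m'}\le n.$$

If $n<8100$, bound (5) suffices. Otherwise choose
$$k=\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac{\sqrt n}{90}\Big\rfloor\Big\},\qquad m'=\min\Big\{m,\Big\lfloor\log_3\frac n{300k^2}\Big\rfloor\Big\}.$$
These satisfy $k\ge1$ and $m'\ge3$. If $k=\lfloor\sqrt n/90\rfloor$, then $km'=\Omega(\sqrt n)$. Otherwise $d/4\le k\le d/2$, and $m'=\Omega(\min\{m,\log(2+n/d^2)\})$. Both cases give the claimed order.

*Lower bound on the leading constant.* Fix $\rho>1$ and take $k=\lfloor(d-1)/2\rfloor$. Let $m'$ be the largest integer for which (7) is at most $n$. As $n/d^2\to\infty$,
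$$m'\log\rho=(1+o(1))\log(n/d^2).$$
By Proposition 2 and Chebyshev's inequality, $R/(km'\tau)\to1$ in probability. Lemma 3 gives
$$\mathcal W^2\ge(1-o(1))\,\frac{k(\rho-1)}{(\rho+1)\log\rho}\,\log\frac n{d^2}.$$
This holds for every fixed $\rho>1$, and $(\rho-1)/((\rho+1)\log\rho)\to1/2$ as $\rho\downarrow1$. The asymptotic lower bound follows. ∎
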